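\documentclass[12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\U}{\mathbf{u}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\E}{\overline{E}}
\newcommand{\Ht}{\mathcal{H}}
\newcommand{\T}{^{\mathrm{T}}}

\begin{document}

\title{A traffic equilibrium sets the short-time energy cost for controlling generic, rapidly switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temporal networks can be far cheaper to control than static ones, but the known scaling laws do not tell how the worst-case energy $\E$ depends on size and topology.
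We determine $\log\E$ to first order, constant included.
Send one unit of traffic from the driver nodes to each of the $n$ nodes, and let a node with load $c$ charge the toll $\log(c/t_f)$, where $t_f$ is the control time.
If $\Phi$ is the highest price paid in the Wardrop equilibrium, then $\log\E=(2+o(1))\Phi$ with high probability.
This holds for polynomially short $t_f$, on every directed or undirected network whose degrees and distances from the drivers are $n^{o(1)}$, provided the largest distance tends to infinity.
The links may follow any sufficiently fast pattern of bounded nonnegative weights in which each link is regularly active and each non-driver node is regularly isolated.
The only randomness required is a polynomially small noise in the self-dynamics.
On bounded-degree expanders with at most $n^{1-\gamma}$ drivers, we also find the exact exponent for constant control times, and for all longer times if the snapshots are uniformly stable.
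There, no designed schedule of the links does better.
On some trees, in contrast, design lowers the exponent by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A network is controllable when inputs applied to its driver nodes can move it between any two states \cite{Kalman,Liu}.
Whether this is useful depends on the energy of those inputs, and above all on $\E$, the energy of the most expensive target at unit distance.
For static networks, Yan et al.\ \cite{Yan12} and Duan et al.\ \cite{Duan} described how the extreme energies vary with the control time, and the latter proposed carrying the analysis over to temporal networks.
The dependence on size is severe.
For stable undirected networks, $\E$ grows exponentially with the number of nodes per driver \cite{Pasq,Yan15,Olsh}, and it has also been tied to the length of the chains that leave the drivers \cite{Chen}.

Li et al.\ \cite{Li17} found that links which come and go can save hundreds of orders of magnitude of energy.
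In the work closest to ours \cite{LiScaling}, they derived the scaling of the energy with the duration of a snapshot, for a fixed network and a fixed number of snapshots.
These results leave open how large the energy of a large temporal network is, which property of the topology determines it, and whether the details of the switching matter.

Here we answer the three questions for rapid switching, nonnegative weights and slightly noisy self-dynamics.
For short control times, and for networks with subpolynomial degrees and distances, $\frac12\log\E$ is asymptotically the highest price in a congestion game on the aggregate network (Theorem~\ref{t1}).
The same game gives the cost of each individual node.
Within the class that we treat, the activity pattern is arbitrary and is not chosen by the controller, and it has no effect on the exponent.
For bounded-degree expanders with few drivers we extend the law to longer times and show that it cannot be beaten by design (Theorem~\ref{t2}).

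\section{The minimum energy for controlling temporal networks}

The aggregate network is a directed graph on $n$ nodes, with in- and out-degrees at most $\Delta\ge2$.
An undirected link counts as two opposite links.
The set $D$ of driver nodes has size $d$, and $R<\infty$ is the largest distance from $D$ to a node.
The state obeys
\begin{equation}\label{sys}
\dot\x(t)=\A(t)\x(t)+\B\U(t),\qquad 0\le t\le t_f,
\end{equation}
where the columns of $\B$ are the unit vectors of the drivers.
The matrix $\A(t)=(a_{vw}(t))$ is constant on each of finitely many snapshots.
We always assume that $|a_{vv}|\le2\Delta$, that $|a_{vw}|\le1$ if $w\to v$ is a link, and that all other entries vanish.
With $\St(t,s)$ the transition matrix, the least value of $\int\|\U\|^2\mathrm{d}t$ that steers $\mathbf 0$ to $\x_f$ is $\x_f\T\G^{-1}\x_f$, where
\[
\G=\int_0^{t_f}\St(t_f,t)\B\B\T\St(t_f,t)\T\,\mathrm{d}t .
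\]
Hence $\E=1/\lambda_{\min}(\G)$.

We call the temporal network \emph{generic with $M$ rounds} on a time interval if this interval splits into $M$ equal rounds such that the following two conditions hold. Here $C\ge1$ is a constant.
\begin{itemize}
\item[(A1)] Link weights are nonnegative, and every link has average weight at least $\mu=n^{-o(1)}$ in every round.
\item[(A2)] Every node $v\notin D$ has a \emph{rest} in the interior of every round $k$, that is, an interval $J_{v,k}$ on which all links into and out of $v$ have weight zero.
The numbers $\eta_{v,k}=\int_{J_{v,k}}a_{vv}\,\mathrm{d}t$ are independent random variables with densities at most $n^{C}$.
\end{itemize}
Everything else is deterministic and arbitrary.
Some noise is needed, since two leaves with the same neighbor and the same weights cannot be steered separately.

The standard example has bounded $\Delta$ and polynomially many snapshots of equal, polynomially small length.
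In each snapshot, every link is independently active with a fixed probability in $(0,1)$, with a weight uniform on $[0,1]$.
We set $a_{vv}=-1-\sum_{w\ne v}a_{vw}+\xi$, with independent noises $\xi$ uniform on $[-\xi_0,\xi_0]$ and $n^{-O(1)}\le\xi_0\le1/2$.
Take rounds of about $\log^2n$ snapshots, and condition on the link weights and on the noise outside the chosen rests.
Then (A1) and (A2) hold with high probability.

We next define the congestion game.
A \emph{route} is a simple directed path whose first node, and no other, is a driver.
A \emph{routing} delivers one unit of divisible traffic to every node along routes.
The \emph{load} $c_v\in[1,n]$ is the traffic on the routes that contain $v$.
For $0<T\le1/\mathrm{e}$, let node $v$ charge the toll $\log(c_v/T)$.
A routing is a Wardrop equilibrium if all traffic takes cheapest routes \cite{Wardrop}.
The equilibria are the minimizers of
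\begin{equation}\label{beck}
\sum_v c_v\big(\log(c_v/T)-1\big)
\end{equation}
\cite{Beckmann}, so they exist, and their loads are unique by strict convexity.
The \emph{price} $\phi_v$ is the total toll of a cheapest route to $v$, and we put
\[
\Phi(T)=\max_v\phi_v .
\]
Let $f_{wv}$ be the traffic on the link $w\to v$, and call the link \emph{used} if $f_{wv}>0$. No used link enters a driver, and
\begin{gather}
\sum_w f_{wv}=c_v\quad(v\notin D),\qquad \sum_v f_{wv}=c_w-1,\label{cons}\\
\phi_v\le\phi_w+\log(c_v/T)\ \text{ on every link $w\to v$, with equality on used links.}\label{tight}
\end{gather}
A driver has price $\phi_v=\log(c_v/T)$.

\section{Results}

All limits are taken as $n\to\infty$, with $\gamma\in(0,1)$ and $C\ge1$ fixed.
Table~\ref{tab} summarizes the results. Complete proofs are in the Supplementary Information (SI).

\subsection{Short control time}

\begin{theorem}\label{t1}
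Suppose that $\Delta=n^{o(1)}$, $R=n^{o(1)}$, $R\to\infty$ and $n^{-C}\le t_f\le n^{-\gamma}$.
Let $c_v$, $\phi_v$ and $\Phi$ be given by the equilibrium with $T=t_f$.
Let the temporal network be generic with $M$ rounds on $[0,t_f]$, where $n^{\gamma}\max_v c_v\le M\le n^{C}$.
Then, with probability $1-o(1)$,
\begin{equation}\label{law}
\log\E=(2+o(1))\,\Phi .
\end{equation}
Moreover, let $E_v$ be the least energy needed to have $\x(0)=\x(t_f)=\mathbf 0$ when $x_v$ jumps by $1$ at the end of its rest in round $\lceil M/2\rceil$, the jump being known in advance.
Then, with probability $1-o(1)$, we have $\log E_v=2\phi_v+o(\Phi)$ uniformly over $v\notin D$.
\end{theorem}

The condition $n^{1+\gamma}\le M\le n^C$ is always enough.
On a tree with one driver at its root, $c_w$ is the size of the subtree rooted at $w$, and (\ref{law}) reads
\begin{equation}\label{tree}
\E=\Big(\max_v\prod_{w\text{ on the route to }v}\frac{c_w}{t_f}\Big)^{2+o(1)} .
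\end{equation}

The toll has a simple meaning.
A node that relays $c$ independent signals has time $t_f/c$ for each, and it integrates what it receives, so it attenuates each signal by about $t_f/c$.
The difficulty is that signals cannot be kept on their routes. They leak along all active links, with amplitudes far above the one that is finally delivered.

Our proof therefore does not construct a control.
It studies the cost $\omega$ of a unit jump as a function of node and time.
The noise implies a weighted inequality in which $\omega$ itself is the weight (Sec.~S1).
This step is a rank-one averaging argument of the kind used for random Schr\"odinger operators \cite{Wegner,AM}; see \cite{Nie} for related bounds on smallest singular values.
The rest is deterministic.
We follow the equilibrium traffic across the level sets of $\log\omega-\phi$ and count dimensions, upstream for the upper bound (Sec.~S2) and downstream for the lower bound (Sec.~S3).
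Bounding a function by prescribing its zeros, which we do repeatedly, is a classical device in the theory of widths \cite{Pinkus}.

\subsection{Long control time}

Call the network a $\zeta$-\emph{expander} if every node set $U$ has at least $\zeta\min(|U|,n-|U|)$ out-neighbors outside $U$.
On an expander nearly the same price is paid by every node far from the drivers, and the relevant quantity becomes
\[
\Ht=\min_{\text{routings}}\ \frac1n\sum_v c_v\log c_v .
\]
We allow any $t_f\ge1$ for which
\begin{equation}\label{stab}
\|\St(t_f,t)\|\le C\mathrm{e}^{-(t_f-t)/C}\qquad(0\le t\le t_f).
\end{equation}
With a suitable $C$, this is automatic when $t_f$ and $\Delta$ are bounded.
It holds for every $t_f$ when the symmetric parts of the snapshots are uniformly negative definite.

\begin{theorem}\label{t2}
Fix $\Delta$ and $\zeta>0$, and consider a $\zeta$-expander with any set of $d\le n^{1-\gamma}$ drivers.
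Then $\Ht=\Theta(\log^2n)$, and the following hold for $t_f\ge1$ under (\ref{stab}).
\begin{itemize}
\item[(a)] Every temporal network on this graph has $\log\E\ge(2-o(1))\Ht$, whatever the signs and timing of its weights.
\item[(b)] If it is generic with $M$ rounds on $[t_f-1,t_f]$ and $n^{1+\gamma}\le M\le n^C$, then $\log\E=(2+o(1))\Ht$ with probability $1-o(1)$.
\end{itemize}
If the graph is undirected, $\Delta\ge3$ and $R=(1+o(1))\log_{\Delta-1}(n/d)$, then
\[
2\Ht=(1+o(1))\frac{\log^2(n/d)}{\log(\Delta-1)} .
\]
\end{theorem}

For fixed $k\ge3$, a random $k$-regular graph is with high probability an expander \cite{Boll} of diameter $(1+o(1))\log_{k-1}n$ \cite{BF}.
Take any $n^{o(1)}$ drivers, and let the undirected links blink as in the standard example, with snapshots of length between $n^{-C}$ and $n^{-1-\gamma}$.
Then, for any $t_f\ge1$, with high probability
\begin{equation}\label{reg}
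\E=n^{(1+o(1))\log_{k-1}n}.
\end{equation}
This is the temporal counterpart of the large-time plateau of $\E$ in \cite{Duan}, whose height is now known on the logarithmic scale.

\subsection{Few snapshots and designed snapshots}

The switching rate required for (\ref{reg}) is nearly necessary. This follows from a standard counting argument.

\begin{proposition}\label{p1}
Let $\Delta$ and $t_f$ be bounded. If there are $Q$ snapshots and $r=n/(dQ)\to\infty$, then $\log\E\ge(2-o(1))\,r\log r$.
\end{proposition}

With one driver, $n^{1-\gamma}$ snapshots therefore leave $\E\ge\exp(n^{\gamma})$, while $n^{1+\gamma}$ random snapshots give (\ref{reg}).

Theorem~\ref{t2} says that on expanders generic switching is as good as the best schedule.
This is false in general. As in selfish routing \cite{RT}, the equilibrium can be much worse than what a planner achieves.

\begin{proposition}\label{p2}
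For every integer $J\ge1$ there are directed trees with $\Delta=2$ and one driver, and control times satisfying the assumptions of Theorem~\ref{t1} for some $\gamma=\gamma(J)$, on which a designed temporal network has $\log\E\le(4/J+o(1))\cdot2\Phi$.
\end{proposition}

So (\ref{law}) is not the value of an optimal scheduling problem, even up to an absolute constant factor.

\section{Discussion}

Under the assumptions of Theorem~\ref{t1}, the exponent of the worst-case energy of a temporal network is computed by one convex flow problem on the aggregate graph.
The two features that have been held responsible for high energy, many nodes per driver and long control chains, both enter through it, as the size of the tolls and as their number.
Bursts, correlations between links and the order of the snapshots within a round do not enter.

The results have limits.
We use nonnegative link weights and noise in the self-dynamics during rests; noise in the link weights alone is not covered.
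Hubs of polynomial degree, such as those of the Barab\'asi--Albert model, are excluded.
For constant control times we obtain the exact exponent only on expanders.
Finally, we give no rate for the $o(1)$ terms, and the theorems make no quantitative prediction for small networks.

\begin{table}[ht]
\caption{The worst-case energy $\E$. The assumptions of each row are those of the statement in the last column. The rows for generic switching hold with high probability.}\label{tab}
\centering\small
\begin{tabular}{l|l|l|l|l}
\hline
Network & Time & Switching & $\log\E$ & Source\\
\hline
$\Delta,R=n^{o(1)}$, $R\to\infty$ & short & generic & $(2+o(1))\Phi(t_f)$ & Thm.~\ref{t1}\\
Expander & $t_f\ge1$ & generic & $(2+o(1))\Ht$ & Thm.~\ref{t2}\\
Expander & $t_f\ge1$ & any & $\ge(2-o(1))\Ht$ & Thm.~\ref{t2}\\
Random $k$-regular & $t_f\ge1$ & generic & $(1+o(1))\log^2n/\log(k-1)$ & Eq.~(\ref{reg})\\
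Bounded degree & bounded & $Q$ snapshots & $\ge(2-o(1))\frac{n}{dQ}\log\frac{n}{dQ}$ & Prop.~\ref{p1}\\
\hline
\end{tabular}
\end{table}

\section*{Supplementary Information}

\subsection*{S1\quad The cost of a jump}

In Secs.~S1--S3 the assumptions of Theorem~\ref{t1} hold and $n$ is large.
Write $T=t_f$, $\tau=T/M$, $k_0=\lceil M/2\rceil$ and $\lg=\log_n$.
Since $\Delta T=o(1)$, every $\St(t,s)$ is $\I+o(1)$ in the $\ell^1$, $\ell^2$ and $\ell^\infty$ operator norms.
Put
\[
p_v=\lg(c_v/T)\in[\gamma,C+1],\qquad \varphi_v=\phi_v/\log n .
\]
Then $\gamma R\le\max\varphi\le(C+1)(R+1)$. By (\ref{tight}), a path of used links has at most $L=O(R)$ links.

We fix three constants in turn: any $\beta\ge1$, then $\delta>0$ small in terms of $\beta$, then an integer $\ell$ large in terms of $\delta$. Put $\kappa=\beta/R$.
Constants in $O(\cdot)$ depend only on $C$ and $\gamma$, while those in $O_\ell(\cdot)$ may also depend on $\beta,\delta,\ell$.
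We shall show that $\frac12\lg\E=\max\varphi+O(R/\beta)$ and $\frac12\lg E_v=\varphi_v+O(R/\beta)$.
As $\beta$ is arbitrary, this proves the theorem.

\paragraph{Sites.}
A \emph{site} is a pair $\sigma=(v,k)$ of a node and a round.
Its time $t_\sigma$ is the right end of $J_{v,k}$ if $v\notin D$, and an independent uniform point of round $k$ if $v\in D$.
Each node also has a \emph{terminal site}, at time $T$. Terminal sites are included only where we say so.

We do not yet know that $\G$ is invertible.
So let $\varepsilon\in[0,1]$ be such that $\G_\varepsilon=\G+\varepsilon\I$ is almost surely invertible.
This is the Gramian of the system in which the input has an extra component in $\mathbb R^n$, added to the final state with the factor $\sqrt\varepsilon$.
For a site $\sigma$ of node $v$, possibly terminal, put
\[
\bb_\sigma=\St(T,t_\sigma)\mathbf e_v,\qquad \omega_\sigma=(\bb_\sigma\T\G_\varepsilon^{-1}\bb_\sigma)^{1/2}.
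\]
We consider trajectories that start at $\mathbf 0$ and have an input $\U$ and jumps $\h=(h_\sigma)$, where $h_\sigma$ is added to $x_v$ at time $t_\sigma$.
We write $x(\sigma)$ for the value of $x_v$ just before this jump.
A trajectory is \emph{closed} if its final state is $\mathbf 0$.
The least-norm input $\U^\sigma$ that closes a unit jump at $\sigma$ has norm $\omega_\sigma$.
For $\varepsilon=0$ we have $E_v=\omega_{(v,k_0)}^2$.

\begin{lemma}\label{l1}
There is $C_0=O(1)$ such that, with probability $1-o(1)$, $\omega_\sigma\le n^{C_0}$ at all sites of drivers, and every closed trajectory satisfies
\begin{equation}\label{key}
\omega_\sigma|x(\sigma)|\le n^{C_0}\Big(\|\U\|+\sum_{\sigma'}\omega_{\sigma'}|h_{\sigma'}|\Big)
\end{equation}
at all sites $\sigma$ of non-drivers. The sum includes the terminal sites.
\end{lemma}

\begin{proof}
The expectation of $\sum\omega_\sigma^2$ over the sites of drivers is $\mathbb E\operatorname{tr}(\G_\varepsilon^{-1}\G)/\tau\le n/\tau$. Markov's inequality gives the first claim.

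Fix $\sigma=(v,k)$ with $v\notin D$, and condition on everything except $g=\exp(\eta_{v,k})$, whose density is at most $2n^C$.
Let $Y(\U,\h)$ be the value of $x_v$ at the left end of $J_{v,k}$.
Node $v$ is isolated during its rest, so $x(\sigma)=gY$, and the final state has the form
\[
\mathcal C(\U,\h)+g\,Y(\U,\h)\,\bb_\sigma .
\]
The linear maps $\mathcal C$ and $Y$ and the vector $\bb_\sigma$ do not depend on $g$.
Let $\mathcal U$ be the space of inputs for which $\mathcal C(\U,0)$ is a multiple $Z(\U)\bb_\sigma$ of $\bb_\sigma$.
Regard $Z$ and $Y(\cdot,0)$ as functionals on $\mathcal U$. Then $\omega_\sigma=1/\|Z+gY\|$.
In a Hilbert space, $\|Z+gY\|\ge|g-g_0|\,\|Y\|$ for some $g_0$ independent of $g$.
Hence, for $P>0$ and except with probability $4n^C/P$,
\begin{equation}\label{null}
\omega_\sigma|Y(\U,0)|\le P\|\U\|\qquad(\U\in\mathcal U).
\end{equation}

Now let $\h'$ be the unit jump at a site $\sigma'$, possibly terminal, and write $\U^{\sigma'}=\U_0+\U_1$ with $\U_0\perp\mathcal U$ and $\U_1\in\mathcal U$.
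The input $\U_0$ is determined by the condition that $\mathcal C(\U_0,\h')$ is a multiple $Z_0\bb_\sigma$ of $\bb_\sigma$.
So $\U_0$, $Z_0$ and $Y_0=Y(\U_0,\h')$ do not depend on $g$.
Closedness means $(Z+gY)(\U_1)=-(Z_0+gY_0)$, whence
$\omega_\sigma|Z_0+gY_0|\le\|\U_1\|\le\omega_{\sigma'}$.
Except with probability $4n^C/P$ we have $|Y_0|\le P|Z_0+gY_0|$. Together with (\ref{null}) this gives
$\omega_\sigma|Y(\U^{\sigma'},\h')|\le2P\omega_{\sigma'}$.

For any closed trajectory, the input $\U-\sum h_{\sigma'}\U^{\sigma'}$ produces the final state $\mathbf 0$, so it lies in $\mathcal U$.
By linearity, $\omega_\sigma|Y(\U,\h)|\le P\|\U\|+3P\sum\omega_{\sigma'}|h_{\sigma'}|$.
Take $P=n^{3C+4}$ and use a union bound over the pairs of sites.
\end{proof}

From now on we fix an outcome for which Lemma~\ref{l1} holds.

\paragraph{Legs.}
A \emph{leg} of length $j\in[1,\ell]$ and duration $q\ge2\ell$ consists of a path $v_0\to\dots\to v_j$ of used links and a round $k\in[1,M-q]$.
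Its \emph{entrance} is the site $(v_0,k)$ and its \emph{exit} is $(v_j,k+q)$.
We may prescribe a set of sites as \emph{resets}, at which the state of the node is set to zero.
A leg is \emph{clear} if none of its nodes has a reset in rounds $k,\dots,k+q$.

\begin{lemma}\label{l2}
Consider a weighted family of clear legs, all of length $j$ and duration $q$, and put $\theta=q\tau$.
Let the total weight be $W>0$, and let the legs with any given entrance have weight at most $W_0$.
Then there is a space $F$ of jump vectors supported on entrances, with $\dim F\ge n^{-o(1)}W/(qW_0)$, such that for $\h\in F$ the response to $\h$, with the resets and with no input, satisfies
\[
\max_{\text{exits }\sigma}|x(\sigma)|\ge n^{-C-2}\,\theta^{j}\,\|\h\|_1 .
\]
\end{lemma}

\begin{proof}
Cut the rounds into blocks of $4q$. For a suitable offset, legs of total weight at least $W/2$ each lie inside one block.
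Those with a given block and a given entrance node have weight at most $4qW_0$.
In each block choose a maximal set of legs whose entrance nodes are at mutual undirected distance greater than $2\ell$.
A ball of radius $2\ell$ has $n^{o(1)}$ nodes, so the number $m$ of chosen legs satisfies $n^{-o(1)}W/(qW_0)\le m\le n^{C+1}$.

Let $\mathbf Y$ be the $m\times m$ matrix that maps the jumps at their entrances to the values at their exits. By causality it is block triangular.
Expand the response as a sum over walks with ordered crossing times.
The self-loops contribute factors $1+o(1)$, and the resets only delete terms.
By (A1) all terms are nonnegative.
Allot $\lfloor(q-1)/j\rfloor\ge q/(2j)$ whole rounds to each link of a leg, in order.
Since the leg is clear, its diagonal entry is at least $\frac12(\mu\theta/2j)^j=n^{-o(1)}\theta^j$.
The other entries of its row in the same diagonal block come from walks with more than $\ell$ links. Their sum is at most
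\[
2\sum_{i>\ell}(4\Delta\theta)^i\le n^{-\gamma+o(1)}\theta^j .
\]
By Gershgorin's theorem, $|\det\mathbf Y|\ge(n^{-1/2}\theta^j)^m$.

We also have $\|\mathbf Y\|\le2m\le n^{C+2}$ and $\theta\ge n^{-2C}$.
If exactly $m'$ singular values are at least $\theta^j/n$, the determinant bound gives $m/2\le m'(C+3+2C\ell)$.
Let $F$ be the span of the corresponding right singular vectors.
For $\h\in F$ we get $\|\mathbf Y\h\|_\infty\ge\theta^j\|\h\|_1/(nm)$.
\end{proof}

\paragraph{Levels.}
Give the site $(v,k)$ the \emph{mass} $c_v/M$.
The total mass is at most $n^2$, and every site has mass at least $n^{-C}$.
Given a real function on a set of sites, called the \emph{level}, let $N(s)$ be the mass of the sites of level at least $s$.
Let $s_*$ maximize $n^{\kappa s}N(s)$. Let $X$ be the set of sites of level at least $s_*$, and put $N_*=N(s_*)$. Then
\begin{equation}\label{regular}
N(s_*-y)\le n^{\kappa y}N_*\quad(y\in\mathbb R),\qquad \text{largest level}\le s_*+(C+2)R/\beta .
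\end{equation}

\subsection*{S2\quad Theorem \ref{t1}: the upper bound}

Define
\[
\Theta(v,t)=\varphi_v+R^2|1-2t/T|,\qquad \psi(\sigma)=\lg\omega_\sigma-\Theta(\sigma),
\]
where $\Theta(\sigma)=\Theta(v,t_\sigma)$ for a site of $v$. We use $\psi$ as the level, and show that $s_*\le O(R/\beta)$.

Put $\mathcal E=-\frac12\lg\lambda_{\min}(\G_\varepsilon)$. All sites, including terminal ones, have $\omega_\sigma\le2n^{\mathcal E}$.
The matrix with columns $\bb_{(v,k_0)}$ is $\I+o(1)$ in the $\ell^1$ operator norm.
Hence $\operatorname{tr}\G_\varepsilon^{-1}\le4n\max_v\omega_{(v,k_0)}^2$, and
\begin{equation}\label{mid}
\max\psi\ge\mathcal E-\max\varphi-2 .
\end{equation}
So $s_*\ge\mathcal E-O(R)$, whereas $\psi(\sigma)\le\mathcal E+1-R^2|1-2t_\sigma/T|$.
It follows that the sites of $X$ have times $(\frac12+o(1))T$, and that $\psi<s_*-R$ at the terminal sites.

Let $r\in[\delta,\gamma/2]$.
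For a path $v_0\to\dots\to v_j$, let $\bar c$ be its largest load, rounded up to a power of two.
An \emph{$r$-leg} is a leg of duration $q=\lfloor Mn^{-r}/\bar c\rfloor$. Note that $q\ge n^{\gamma/2}/3$.
Its \emph{loss} is
\[
\lambda=jr+\sum_{i=1}^j\lg(\bar c/c_{v_i}) .
\]
The equality in (\ref{tight}) and the bound $R^2q/M=o(1)$ give, with $\theta=q\tau$,
\begin{equation}\label{loss}
\Theta(\text{exit})-\Theta(\text{entrance})=-j\lg\theta-\lambda+o(1).
\end{equation}
Put $C_1=C_0+2C+10$. Call the leg \emph{steep} if $\psi(\text{entrance})<\psi(\text{exit})-\lambda-C_1$.

\begin{lemma}\label{l3}
Let $0\le H\le R$. Consider a weighted family of steep $r$-legs with $\psi(\mathrm{exit})-\lambda-C_1\ge s_*-H$.
Suppose that the legs with entrance $(w,k)$ have weight at most $\ell c_w/M$, for every $(w,k)$.
Then the total weight is at most $n^{-r+\kappa H+o(1)}N_*$.
\end{lemma}

\begin{proof}
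Classify the legs by $j$, $\bar c$, $a=\lfloor\Theta(\text{entrance})\rfloor$ and $b=\lfloor\psi(\text{exit})-\lambda\rfloor$.
There are $n^{o(1)}$ classes, so it is enough to treat one class, of weight $W>0$.
Put $s=b+1-C_1$, so that $s>s_*-H$.
In this class, by steepness and by (\ref{loss}),
\begin{equation}\label{class}
\omega_{\text{entrance}}\le n^{a+1+s},\qquad \omega_{\text{exit}}\ge n^{a+b-1}\theta^{-j}.
\end{equation}

Let $K=\Delta R^2\log^2n$. Reset each node $v$ in the rounds of a uniformly random residue class modulo $\lceil M/(Kc_v)\rceil$.
A site is a reset with probability at most $K$ times its mass.
So a leg fails to be clear with probability $O_\ell(Kn^{-r})=o(1)$, and the expected number of resets of level at least $s$ is at most $KN(s)$.
Fix a choice for which the clear legs have weight at least $W/2$ and at most $3KN(s)$ resets have level at least $s$.
Reset all nodes at time $T$ as well.
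Lemma~\ref{l2} gives a space $F$ with $\dim F\ge n^{r-o(1)}W$.

Let $\x$ be the response to $\h\in F$, and put $\Sigma=\sup_{v,t}|x_v(t)|n^{\Theta(v,t)}$.
At every time, node $v$ has been reset, or started from zero, at most $3T/(Kc_v)$ earlier.
Over such an interval $n^{\Theta(v,\cdot)}$ changes by a factor $1+o(1)$.
Integrate the equation of node $v$ over this interval, and use $n^{\varphi_v}\le n^{\varphi_w}c_v/T$ for the links $w\to v$. This yields
\[
\Sigma\le4n^{a+1}\|\h\|_1+12\Delta\Sigma/K,\qquad\text{so}\qquad\Sigma\le8n^{a+1}\|\h\|_1 .
\]

Suppose that $\dim F>3KN(s)$. Then some $\h\in F$ with $\|\h\|_1=1$ has $x(\sigma)=0$ at all resets of level at least $s$.
A reset at $\sigma$ is a jump of size $-x(\sigma)$, so $\x$ is a closed trajectory with no input.
Every other reset, including the terminal ones, has $\omega_\sigma|x(\sigma)|\le\Sigma n^{\psi(\sigma)}\le8n^{a+1+s}$.
With (\ref{class}), the right side of (\ref{key}) is therefore at most
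\[
n^{C_0+C+4+a+s}=n^{a+b-C-5}.
\]
By Lemma~\ref{l2} and (\ref{class}), the left side is at least $n^{a+b-C-3}$ at some exit, and exits do not belong to drivers.
This is a contradiction.
Hence $n^{r-o(1)}W\le3KN(s_*-H)$, and (\ref{regular}) finishes the proof.
\end{proof}

From each site of $X$, start a random walk that carries the mass of that site.
It steps upstream from $v$ to $w$ with probability $f_{wv}/c_v$, and it stops at a driver, after at most $L$ steps.
Since $f_{wv}\le\min(c_v,c_w)$, the expected value of $\max(0,\lg(c_v/c_w))$ in one step is at most
\[
\sum_w\frac{f_{wv}}{c_v}\lg\frac{c_v}{f_{wv}}\le\lg\Delta .
\]
Also $0\le\lg c\le1$. So for at least half of the mass, the total variation of $\lg c$ along the walk is at most $V=1+4L\lg\Delta=o(R)$.
Keep only these walks.

Cut each walk into pieces $i=0,1,\dots$ of $\ell$ links, the last one possibly shorter, and put
\[
r_i=\delta(1+2\kappa\ell)^i .
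\]
For $i\le\lceil L/\ell\rceil$ we have $r_i\le\delta\mathrm e^{O(\beta)}\le\gamma/2$, by the choice of $\delta$.
Turn piece $i$ into an $r_i$-leg. Its exit is the starting site if $i=0$, and the entrance of leg $i-1$ otherwise.
The total duration is at most $LMn^{-\delta}=o(M)$, so all legs fit into $[0,T]$.

By (\ref{cons}), one step of the walk maps the measure $(c_v)$ to a measure that is at most $(c_v)$.
Leg $i$ has its entrance at one of $\ell$ possible steps, in a round that differs from the starting round by a number depending only on the walk.
So the legs numbered $i$ with entrance $(w,k)$ have mass at most $\ell c_w/M$.

Take $\ell\delta\ge C_1+1$. Then $\lambda+C_1$ for leg $i$ is at most $2\ell r_i$ plus $\ell$ times the variation of $\lg c$ on that leg.
The sum of $\lambda+C_1$ over legs $0,\dots,i$ is therefore at most
\[
H_i=\ell V+2\ell\sum_{i'\le i}r_{i'}=\ell V+\frac{r_{i+1}-\delta}{\kappa}\le\frac R\beta .
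\]
Moreover $\kappa H_i=r_i-\delta+o(1)$, uniformly in $i$.
If legs $0,\dots,i-1$ are not steep, then leg $i$ has $\psi(\text{exit})-\lambda-C_1\ge s_*-H_i$.
By Lemma~\ref{l3}, the walks whose first steep leg is leg $i$ have mass at most $n^{-\delta+o(1)}N_*$.
There are only $n^{o(1)}$ values of $i$, so some retained walk has no steep leg.
It ends at a site of a driver with level at least $s_*-R/\beta$.
By Lemma~\ref{l1}, this level is at most $C_0$. Thus $s_*\le C_0+R/\beta$.

Now (\ref{regular}) and (\ref{mid}) give
\[
\lg\omega_{(v,k_0)}\le\varphi_v+O(R/\beta),\qquad \mathcal E\le\max\varphi+O(R/\beta).
\]
Apply this first with $\varepsilon=\mathrm e^{-3\Phi}$ and a large $\beta$. It shows that $\G$ is invertible with positive probability.
Since $\det\G$ is a polynomial in the numbers $\exp(\eta_{v,k})$, $\G$ is then invertible almost surely.
We may therefore take $\varepsilon=0$, which proves the upper bounds.

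\subsection*{S3\quad Theorem \ref{t1}: the lower bound}

Let $\varepsilon=0$. We now use only the sites of non-drivers, with the level
\[
\chi(\sigma)=\varphi_v-\lg\omega_\sigma ,
\]
and we redefine $N$, $s_*$, $X$ and $N_*$ accordingly.
It suffices to show that $s_*\le O(R/\beta)$.
Indeed, (\ref{regular}) then gives $\frac12\lg E_v\ge\varphi_v-O(R/\beta)$ for all $v\notin D$. Moreover $\E\ge E_v/4$, and $\max\varphi$ is attained outside $D$.

We may assume that $s_*\ge0$.
Since $\lambda_{\max}(\G)=o(1)$, we have $\omega_\sigma\ge1$. So $0\le\lg\omega_\sigma\le O(R)$ on $X$.

For a jump vector $\h$, let $\x$ be the response to $\h$ alone, and let $\z$ be the response to the input $\U=\sum h_\sigma\U^\sigma$ alone.
Then $\x+\z$ is closed, and $\z$ depends linearly on $\h$.
Suppose that $\h$ is supported on sites with $\lfloor\lg\omega_\sigma\rfloor=b$, and that $\|\h\|_1=\alpha:=n^{-b-1}$.
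Then $\|\U\|\le1$ and $|x_v(t)|\le2\alpha$. Hence $|z_v(t)|\le1$ everywhere, and (\ref{key}) gives
\begin{equation}\label{env}
|x(\sigma)+z(\sigma)|\le2n^{C_0}/\omega_\sigma,\qquad |z(\sigma)|\le2n^{C_0}/\omega_\sigma+2\alpha .
\end{equation}

\begin{lemma}\label{l4}
There are an integer $b\in[0,O(R)]$ and a space $F$ of jump vectors, supported on sites with $\lfloor\lg\omega_\sigma\rfloor=b$, such that $\dim F\ge n^{-3\delta}N_*$ and the following holds.
For every $\h\in F$ with $\|\h\|_1=\alpha$, there are $v$ and $t$ with $\varphi_v\ge s_*+b$ and $|z_v(t)|\ge\alpha n^{-O_\ell(1)}$.
\end{lemma}

\begin{proof}
Let $S$ be the set of nodes that have a site in $X$.

Suppose first that $|S|\ge n^{-2\delta}N_*$.
Choose one site of $X$ at each node of $S$, and keep those with the most frequent value $b$ of $\lfloor\lg\omega_\sigma\rfloor$.
Let $F$ consist of all vectors supported on them.
The sites belong to distinct nodes, so $\z(T)=-\x(T)$ differs from $-\h$, read as a vector on the nodes, by $o(\alpha)$ in $\ell^1$.
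Hence $|z_v(T)|\ge\alpha/(2n)$ at one of these nodes, and $\varphi_v\ge s_*+b$ there.

Suppose now that $|S|<n^{-2\delta}N_*$.
For $w\in S$, let $\bar c$ be $c_w$ rounded up to a power of two, and put $q=\lceil Mn^\delta/\bar c\rceil$.
Discard the sites $(w,k)\in X$ with $k+q>M$. Their mass is at most $2n^\delta|S|\le2n^{-\delta}N_*$.
The remaining sites have $c_w>n^\delta/2$.
From each of them walk $\ell$ steps downstream, moving from $v$ to $v'$ with probability $f_{vv'}/c_v$ and dying with probability $1/c_v$.
Discard the walk if it dies or uses a link with $f_{vv'}<c_v/(\Delta R^2)$.
Until that happens all its loads are at least $c_w(\Delta R^2)^{-\ell}=c_wn^{-o(1)}$.
So it is discarded with probability at most $\ell(R^{-2}+n^{-\delta+o(1)})=o(1/R)$.

Each surviving walk defines a leg of length $\ell$ and duration $q$, with entrance $(w,k)$.
By (\ref{cons}), and because $q$ depends only on the walk, the legs with a given exit have at most the mass of that exit.
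By (\ref{regular}), those with exit level at least $s_*+1$ have mass at most $n^{-\kappa}N_*\le\mathrm e^{-1/R}N_*$.
Therefore the legs with exit level below $s_*+1$ have mass at least $N_*/(4R)$.
Among them keep the heaviest class with common values of $\bar c$ and $b=\lfloor\lg\omega_{\text{entrance}}\rfloor$.
Lemma~\ref{l2}, with no resets, gives a space $F$ with $\dim F\ge n^{-\delta-o(1)}N_*$.

For a leg of this class from $w$ to $v$ we have $\varphi_w\ge s_*+b$ and $\theta\ge Tn^\delta/(2c_w)$. By (\ref{tight}),
\[
\varphi_v-\varphi_w\ge\ell\lg(c_w/T)-o(1)\ge\ell\delta-\ell\lg\theta-o(1).
\]
Hence $\lg\omega_{\text{exit}}>\varphi_v-s_*-1\ge b+\ell\delta-\ell\lg\theta-2$.
At some exit $\sigma$ we have $|x(\sigma)|\ge n^{-C-2}\theta^\ell\alpha$, and so $\omega_\sigma|x(\sigma)|\ge n^{\ell\delta-C-5}\ge4n^{C_0}$.
By (\ref{env}), $|z(\sigma)|\ge|x(\sigma)|/2\ge\alpha n^{-O_\ell(1)}$.
\end{proof}

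For each node $v\notin D$ and each integer $i\in[0,R]$, put $g_{v,i}=\lceil Mn^{4\delta+\kappa i}/c_v\rceil$.
In each maximal run of consecutive sites of $v$ with level at least $s_*-i$, mark every $g_{v,i}$-th site.
By (\ref{regular}), the number of marks is at most
\[
\sum_i n^{-4\delta-\kappa i}N(s_*-i)\le(R+1)n^{-4\delta}N_*<\dim F .
\]
So we can fix $\h\in F$ with $\|\h\|_1=\alpha$ such that $\z$ vanishes at all marked sites.

We now trace $\z$ back to a driver. Define the \emph{depth} of $(v,t)$ as $s_*-\varphi_v-\lg|z_v(t)|$.
Let $v\notin D$, and let $t'<t$ satisfy $|z_v(t')|\le|z_v(t)|/4$.
Integrating the equation of node $v$, we find a link $w\to v$ and a time $t''\in[t',t]$ with
\[
|z_w(t'')|\ge\frac{|z_v(t)|}{4\Delta(t-t')} .
\]
This step from $(v,t)$ to $(w,t'')$ multiplies the amplitude by at least $n^{\gamma/2}$.
By (\ref{tight}), it raises the depth by at most $p_v+\lg(4\Delta(t-t'))$.
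The choice $t'=0$ is always allowed, and it raises the depth by at most $2$.

Start at the point given by Lemma~\ref{l4}. Its depth is at most $O_\ell(1)$ and its amplitude is at least $n^{-O(R)}$.
Since amplitudes never exceed $1$, any sequence of steps reaches a driver within $O(R)$ steps.
Use $t'=0$ until the amplitude exceeds $16\alpha$ or a driver is reached.
This takes $O_\ell(1)$ steps, after which the depth is at most some $y_0=O_\ell(1)$ with $y_0\ge0$.

Suppose that we are then at $(v,t)$ with $v\notin D$, amplitude above $16\alpha$, and depth at most $y\in[0,R/(2\beta)]$.
Put $i=\lceil y+C_0+1\rceil$.
At a site $\sigma$ of $v$ with level below $s_*-i$, (\ref{env}) gives
\[
|z(\sigma)|\le2n^{s_*-y-1-\varphi_v}+2\alpha\le|z_v(t)|/4 .
\]
Consider the last $g_{v,i}$ sites of $v$ before $t$.
One of them has level below $s_*-i$ or is marked, and we take its time as $t'$.
If there are fewer than $g_{v,i}$ earlier sites, we take $t'=0$.
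In all cases
\[
t-t'\le(g_{v,i}+1)\tau\le3Tn^{4\delta+\kappa i}/c_v ,
\]
so the new depth is at most $(1+\kappa)y+5\delta$.
By induction, the depth throughout the $O(R)$ steps is at most
\[
(y_0+5\delta/\kappa)\,\mathrm e^{O(\beta)}\le R/(2\beta),
\]
by the choice of $\delta$.
At the driver $v$ where we stop, the depth is at least $s_*-\varphi_v\ge s_*-C-1$.
Hence $s_*\le O(R/\beta)$, and Theorem~\ref{t1} is proved. \qed

\subsection*{S4\quad Proof of Theorem \ref{t2}}

Implied constants may now also depend on $\Delta$ and $\zeta$.

\paragraph{The size of $\Ht$.}
Expansion gives $R=O(\log n)$, and $d\le n^{1-\gamma}$ gives $R=\Omega(\log n)$.
Routing along shortest paths shows that $\Ht\le(R+1)\log n$.
Let $b=\Delta$, or $b=\Delta-1$ for an undirected graph with $\Delta\ge3$.
At most $2db^j$ nodes lie at distance $j$ from $D$.
For $j\le\log_b(n/d)-\log\log n$, their total load is at least $(1-o(1))n$.
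Applying Jensen's inequality to each of these layers and summing gives
\[
\Ht\ge(1-o(1))\frac{\log^2(n/d)}{2\log b} .
\]
In a breadth-first forest, a node at distance $j\ge1$ has load at most $2b^{R-j}$.
Summing $\log c$ along routes gives $\Ht\le\frac12R^2\log b+O(\log n)$.
This proves both statements about $\Ht$.

\paragraph{Prices on an expander.}
Consider the equilibrium for $T\in[1/n,1/\mathrm e]$. For $s\ge0$ put
\[
U_s=\{v:\phi_v\le s\},\qquad Z_s=\{v:\phi_v-\log(c_v/T)\le s<\phi_v\}.
\]
A route that carries traffic meets $Z_s$ exactly once if it ends outside $U_s$, and not at all otherwise.
So the total load of $Z_s$ is $n-|U_s|$.
For $s\ge s_0=\log(n/T)$, the set $U_s$ contains $D$, and by (\ref{tight}) $Z_s$ is the set of its out-neighbors outside $U_s$.
Let $m=\min(|U_s|,n-|U_s|)>0$. Then $|Z_s|\ge\zeta m$, and at least half of the nodes of $Z_s$ have load at most $2(n-|U_s|)/(\zeta m)$. Therefore
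\begin{equation}\label{grow}
|U_{s'}|\ge|U_s|+\frac{\zeta m}{2}\qquad\text{for}\quad s'=s+\log\frac{2(n-|U_s|)}{\zeta mT}.
\end{equation}
For $\Gamma\ge2$, let $s(\Gamma)$ be the least $s$ with $|U_s|\ge n/\Gamma$.
Iterating (\ref{grow}) above and below the median $s(2)$ gives
\begin{equation}\label{quant}
\Phi\le s(2)+O(\log n\log(1/T)),\qquad s(\Gamma)\ge s(2)-O(\log n\log\Gamma).
\end{equation}
Integrating the second bound over the quantiles shows that the mean price $\bar\phi$ is at least $s(2)-O(\log n)$. Thus
\begin{equation}\label{mean}
\bar\phi=\frac1n\sum_vc_v\log(c_v/T),\qquad \bar\phi\le\Phi\le\bar\phi+O(\log n\log(1/T)).
\end{equation}

For $T=1/\mathrm e$, the function (\ref{beck}) is $\sum c_v\log c_v$, so the equilibrium loads $c^0$ attain $\Ht$. We claim that
\begin{equation}\label{length}
\sum_vc^0_v=\int_0^{\Phi}\sum_{v\in Z_s}\frac{c_v^0}{1+\log c^0_v}\,\mathrm ds=O(n\log n).
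\end{equation}
The integrand is at most $n$, and by (\ref{quant}) the ranges $s<s_0$ and $s\ge s(2)$ have length $O(\log n)$.
In the remaining range put $\Gamma=n/|U_s|$, so that $|Z_s|\le\Delta n/\Gamma$.
Separating the loads below and above $\sqrt\Gamma$ shows that the integrand is $O(n/\log\Gamma)$.
By (\ref{grow}), $|U_s|$ grows by a factor $1+\zeta/2$ while $s$ increases by $O(\log\Gamma)$.
Each of the $O(\log n)$ such stages contributes $O(n)$, which proves (\ref{length}).

\paragraph{The upper bound in (b).}
Fix $\epsilon\in(0,\gamma/2)$, and let $T=\lceil Mn^{-\epsilon}\rceil/M$.
Insert the loads $c^0$ into (\ref{beck}). By (\ref{length}), its minimum is at most $n\Ht+O(\epsilon n\log^2n)$.
Since $\log(1/T)\to\infty$, this minimum equals $(1-o(1))n\bar\phi$.
By (\ref{mean}), $\Phi(T)\le\Ht+O(\epsilon\log^2n)$.
The Gramian dominates the Gramian of the interval $[t_f-T,t_f]$.
That interval contains at least $n^{1+\gamma/2}$ rounds, so Theorem~\ref{t1} applies to it, with $\epsilon/2$ in place of $\gamma$.
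Letting $\epsilon\to0$ gives $\log\E\le(2+o(1))\Ht$.

\paragraph{Part (a).}
Use the equilibrium for $T=1/\mathrm e$. Put $\Gamma=\exp\sqrt{\log n}$ and $s=s(\Gamma)-1$.
By (\ref{quant}) and (\ref{mean}), $s\ge\Ht-O(\log^{3/2}n)$.
The set $Y=U_s\cup Z_s$ contains $D$ and has at most $(1+\Delta)n/\Gamma$ nodes. For $v\in Y$ let
\[
\nu_v=\big\lceil\max\big(c^0_v/\log^6n,\ \sqrt\Gamma\big)\big\rceil .
\]
By (\ref{length}), $\sum\nu_v=O(n/\log^5n)$.
For fixed $\epsilon\in(0,1)$, we have $\nu_v/(c^0_v)^{1-\epsilon}\to\infty$ uniformly.

Take a time interval of length at most $1$, shifted to start at $0$, and start from the state $\mathbf 0$.
Divide it into $\nu_v$ equal parts, and require $x_v$ to vanish at the end of each part, for every $v\in Y$.
These are $\sum\nu_v$ linear conditions on the input. Put
\[
\pi_v=(1-\epsilon)\min(\phi_v,s),\qquad \Sigma=\sup_{v,t}|x_v(t)|\,\mathrm e^{\pi_v-4\Delta t}.
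\]
If $v\notin Y$, all its in-neighbors $w$ have $\pi_w=\pi_v$.
Integrating its equation from time $0$ gives $|x_v(t)|\mathrm e^{\pi_v-4\Delta t}\le\Sigma/2$.
If $v\in Y$, we integrate from the last zero of $x_v$ and use (\ref{tight}). This bounds the same quantity by
\[
O\big((c^0_v)^{1-\epsilon}/\nu_v\big)\Sigma+O(n)\|\U\| ,
\]
where the last term occurs only for drivers.
Hence $\Sigma=O(n)\|\U\|$.
The final state vanishes on $Y$, so its norm is at most $n^{O(1)}\mathrm e^{-(1-\epsilon)s}\|\U\|$.

Cut the last $\min(t_f,\log^3n)$ units of time into $O(\log^3n)$ such intervals, and impose the conditions on the part of the input in each interval.
By (\ref{stab}), the contribution of an interval grows by at most a factor $C$ until time $t_f$, and all earlier input contributes $O(\mathrm e^{-(\log^3n)/C})\|\U\|$.
So the map from inputs to final states has norm at most $n^{O(1)}\mathrm e^{-(1-\epsilon)s}$ on a subspace of codimension less than $n$.
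By the min--max principle, the same bound holds for its $n$th singular value, which is $\E^{-1/2}$.
Letting $\epsilon\to0$ proves (a), and with it the lower bound in (b). \qed

\subsection*{S5\quad Proofs of Propositions \ref{p1} and \ref{p2}}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $m=\lceil r\rceil-1$, so that $dQm<n$.
There is a unit vector $\mathbf y$ such that $\B\T\St(t_f,t)\T\mathbf y$ vanishes to order $m$ as $t$ approaches the end of each snapshot from the left.
Since $\|\A\|\le3\Delta$, Taylor's formula bounds the norm of this function by $O((3\Delta t_f)^m/m!)$.
The integral of its squared norm is $\mathbf y\T\G\mathbf y\ge1/\E$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $N\to\infty$ and $\Lambda=\lceil\log^2N\rceil$.
Take a directed path that starts at the driver and consists of segments $j=1,\dots,J$ with $2^j\Lambda$ nodes each.
The last node of segment $j$ also feeds a balanced binary out-tree with $\lfloor N^{2^{-j}}\rfloor$ nodes.
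Put $t_f=N^{-2^{-J}}$.
Then $n=(1+o(1))N^{1/2}$ and $R=\Theta(\log^2n)$.
The loads on segment $j$ are at least $N^{2^{-j}}$, so $\Phi\ge J\Lambda\log N$.

In the designed network all self-loops vanish.
Every node $v$ receives its own time slot, of length $\theta_v$, and descendants are served before their ancestors.
During the slot of $v$ only the route to $v$ is active, with unit weights.
If it has $m$ links, it is a chain of $m+1$ integrators that starts from zero.
Prescribe $x_v$ to be the target value times $P(t/\theta_v)$, where $t$ is measured from the start of the slot, $P(0)=0$, $P(1)=1$, and $P'(s)$ is proportional to $s^m(1-s)^m$.
The other nodes of the route then return to zero, and the input is the $(m+1)$th derivative of $x_v$.
Expanding $P$ shows that the energy per unit squared target is at most $(O(m+1)/\theta_v)^{2m+2}$.
The slots are disjoint, so $\E$ is at most the largest of these numbers.

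Share the time $t_f/J$ equally among the nodes of segment $j$ and its tree.
These nodes have $m+1\le(2^{j+1}+o(1))\Lambda$ and $\theta_v\ge N^{-2^{1-j}-o(1)}$.
Hence $\log\E\le(8+o(1))\Lambda\log N\le(4/J+o(1))\cdot2\Phi$.
\end{proof}

\end{document}
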